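# Independent replications at the forecast origin of a stationary functional time series, with applications to robust regression with unknown scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

A forecast evaluates an estimated regression function at the latest covariate, which depends on the data used for estimation. We show that inference at this random point needs neither mixing nor ergodicity. For every strictly stationary series with covariates in a semi-metric space, a randomized rule selects $k$ past observations whose innovations have a joint law at most $1+q$ times the i.i.d. law, where $q\in(0,1]$ is chosen by the user. Their distance to the latest covariate obeys a bound that depends on the process only through the marginal law of the covariate. Suppose further that the response depends on the past only through a covariate in a compact space, with a conditional law that is Lipschitz in Hellinger distance. We then determine how many asymptotically independent replications of the next response a sample can supply. The answer is the same for the class of all stationary processes as for the class of i.i.d. ones. Under a similar Lipschitz condition, symmetry and undersmoothing, we prove asymptotic normality of a robust forecast with unknown scale. We also give finite-sample intervals for a conditional median with known Lipschitz constant, where the scale may depend on the whole past. An ergodic example in Hilbert space shows that the usual kernel forecast can be inconsistent.

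**Keywords:** Confidence bands · Functional data · Optional skipping · Robust equivariant regression · Stationary processes.

**Mathematics Subject Classification:** Primary 62G20, 62M20 · Secondary 62G35, 62G15.

## 1. Introduction

Kernel smoothing is the standard way to regress a real response on a curve (Ferraty and Vieu, 2006). Robust versions are due to Azzedine et al. (2008), and scale equivariant ones to Boente and Vahnovan (2015). For time series, Masry (2005) proved asymptotic normality at a fixed curve $x$ under strong mixing. Since mixing is hard to verify, Laïb and Louani (2010) and Gheriballah et al. (2013) turned to ergodic processes with martingale difference errors. Almanjahie et al. (2020) carried this programme over to M-estimators with an estimated scale, in order to attach confidence bands to forecasts.

Two obstacles separate these results from that purpose. First, the proofs use a law of large numbers for balls whose radius shrinks with $n$, and the ergodic theorem does not supply one. Second, a forecast is computed at the latest covariate $X_{n+1}$, the *forecast origin*. Corollary 5.1 of Almanjahie et al. (2020) substitutes this curve for $x$, but it may depend on the very errors that are being averaged. Beutner et al. (2021) discuss the same difficulty for parametric models and avoid it by sample splitting and weak dependence.

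Without quantitative assumptions on the dependence, the literature offers mainly consistency and bounds on average loss. Regression functions cannot be estimated consistently from all ergodic processes (Nobel, 1999), although consistent forecasting is possible (Morvai et al., 1996, 1997; Blanchard and Jaillet, 2023). Kulkarni and Posner (1995) obtain rates for arbitrary designs, but their responses are conditionally independent given the whole design, which excludes autoregression. For prediction intervals with Markov data, see Dai et al. (2026) and Zheng and Proutiere (2024); the bounds of the latter involve the mixing time.

The aim of this paper is to obtain a sampling distribution at the forecast origin without restricting the dependence between the covariates. We change the way neighbours are chosen. Past observations wait in local queues, and each forecast uses the last $k$ entries of a queue and then advances that queue by one place. The series therefore cannot return repeatedly to an unlucky group of errors.

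Theorem 4.2 shows that, under stationarity alone, the law of the selected innovations is dominated by a constant times the i.i.d. law. Theorems 4.3 and 4.4 treat responses whose conditional law given the past is a Hellinger-continuous function of the covariate. They bound the total variation distance to an i.i.d. sample and, for Lipschitz classes on compact spaces, identify exactly the attainable numbers of replications. Limit theorems and finite-sample regions then follow from classical results for independent data. To our knowledge, no comparable distributional results were available on general state spaces.

Several ingredients are borrowed. Backward recurrence times go back to Kac (1947) and were used for forecasting by Morvai et al. (1996, 1997). For countable alphabets, Morvai and Weiss (2007) use the conditional independence of the letters that follow earlier occurrences of a memory word. Our preliminary Proposition 4.1 is a version of that fact, and rests on the optional skipping theorem of Doob (1936). Limiting the reuse of neighbours is an idea of Blanchard (2022). Online refinement of a cover by balls appears in Hazan and Megiddo (2007) and Slivkins (2014), random opening of centres in Meyerson (2001), and averaging over the starting time in Han et al. (2023).

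Section 2 defines the rule and the estimator. Section 3 collects the hypotheses, and Section 4 states the main results. Section 5 derives confidence and prediction regions, Section 6 treats the kernel estimator, and Section 7 concludes. All proofs are in the Appendix.

## 2. The selection rule and the robust equivariant estimator

Let $(X_t,Y_t)_{t\in\mathbb Z}$ take values in $\mathcal F\times\mathbb R$. Here $\mathcal F$ is a standard Borel space with a measurable semi-metric $d$, which satisfies the triangle inequality but may vanish at distinct points. Closed balls are written $B(x,r)$. We observe $(X_t,Y_t)_{1\le t\le n}$ and $X_{n+1}$.

Fix an integer $1\le k\le n$, a number $q\in(0,1]$ and a maximal depth $J\in\{1,2,\dots,\infty\}$, and put $m=n-k+1$. The rule maintains *nodes*. Each node has a level, a region in $\mathcal F$ and a list of times. It is *full* when its list has at least $k$ entries.

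Draw $S$ uniformly from $\{1,\dots,m\}$ and $\xi_t$, $t\in\mathbb Z$, uniformly from $[0,1]$, independently of each other and of the data. Start with one node, of level $0$, with region $\mathcal F$ and list $S,\dots,S+k-1$. For $t=S+k,\dots,n+1$, perform two steps.

1. Among the full nodes whose region contains $X_t$, take the oldest one of the highest level, and call this level $L_t$. *Select* the last $k$ entries of its list, and then append $t$ to that list.
2. Skip this step if $L_t=J$. Call $t$ *covered* if $X_t$ lies in the region of a node of level $L_t+1$. If $t$ is covered and $\xi_t\le q$, append $t$ to the oldest such node. If $t$ is not covered and $\xi_t\le q/k$, open a node of level $L_t+1$ with region $B(X_t,2^{-L_t-1})$ and an empty list.

Let $\tau_1<\dots<\tau_k$ be the times selected at $t=n+1$, and set
$$L=L_{n+1},\qquad R=\max_{i\le k}d(X_{\tau_i},X_{n+1}),\qquad \widehat F(y)=\frac1k\sum_{i=1}^k\mathbb 1\{Y_{\tau_i}\le y\}.$$
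The selection uses only the covariates. For finite $J$, the number $2^{-J}$ plays the role of a bandwidth. For $J=\infty$, no bandwidth is chosen.

Let $\widehat s$ be the median absolute deviation (MAD) of $Y_{\tau_1},\dots,Y_{\tau_k}$ about their median. Given a score function $\psi$, the robust equivariant forecast $\widehat\theta$ is the midpoint of the set of solutions $a$ of
$$\sum_{i=1}^k\psi\Big(\frac{Y_{\tau_i}-a}{\widehat s}\Big)=0 .$$
With $e_i=(Y_{\tau_i}-\widehat\theta)/\widehat s$, its standard error is $\widehat v/\sqrt k$, where
$$\widehat v=\widehat s\,\Big\{\frac1k\sum_i\psi^2(e_i)\Big\}^{1/2}\Big/\Big\{\frac1k\sum_i\psi'(e_i)\Big\}.$$
These statistics may be defined arbitrarily when a denominator vanishes.

## 3. Notation, hypotheses and comments

Let $W_t=(X_t,X_{t-1},Y_{t-1},X_{t-2},Y_{t-2},\dots)$ be the history just before $Y_t$ is seen. Let $F_t$ be the conditional distribution function of $Y_t$ given $W_t$. With auxiliary independent uniform variables $V_t$, define the *innovation*
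$$U_t=F_t(Y_t-)+V_t\{F_t(Y_t)-F_t(Y_t-)\}.$$
It is uniform on $[0,1]$, it is independent of $(W_t,(V_s)_{s<t})$, and $Y_t=F_t^{-1}(U_t)$ almost surely (Rüschendorf, 2009). Hence, almost surely and for all $y$,
$$Y_t\le y\iff U_t\le F_t(y).\tag{1}$$

We write $\mu$ and $\nu$ for the laws of $X_0$ and $W_0$, $\lambda$ for the uniform law on $[0,1]$, and $\phi(x,r)=\mu(B(x,r))$. Total variation distance is the largest difference between the probabilities of an event. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$.

Let $N(A,r)$ be the largest number of points of $A$ at mutual distances greater than $r$. For an integer $j\ge1$, put
$$\delta_j=\inf_A\Big\{2\mu(A^c)+\frac{2k}{qm}\sum_{i=1}^jN(A,2^{-i})\Big\},\tag{2}$$
where the infimum is over measurable $A\subset\mathcal F$. When $(\mathcal F,d)$ is called Polish or compact, $d$ is a metric and $\mathcal F$ carries its Borel sets. In limit statements, $k$, $q$ and $J$ may depend on $n$.

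The following hypotheses are used only where they are cited.

- **(A1)** The process $(X_t,Y_t)$ is strictly stationary.
- **(A2)** $F_t=F(\cdot|X_t)$, where $F(\cdot|x)$ is the distribution function of a Markov kernel $Q_x$.
- **(A3)** The space $(\mathcal F,d)$ is Polish, and $\|F(\cdot|x)-F(\cdot|x')\|_\infty\le C\,d(x,x')$.
- **(A4)** Each $F(\cdot|x)$ is continuous, strictly increasing and symmetric about a point $\theta(x)$. Its MAD is denoted by $\sigma(x)$.
- **(A5)** The function $\psi$ is odd, bounded, nondecreasing, nonconstant, Lipschitz, and continuously differentiable outside a finite set.
- **(A6)** We have $k\to\infty$, and there are integers $1\le j_n\le J$ with $\sqrt k\,2^{-j_n}\to0$ and $\delta_{j_n}\to0$. Moreover, either $q\to0$ or $j_n=J$ for all $n$.

**Remark.** Hypothesis (A2) is the distributional form of the martingale condition in the papers on ergodic data cited above. It allows $X_t$ to depend on earlier responses in any way. It holds, for example, when $(X_t)$ is a Markov chain of curves and $Y_t$ is a functional of $X_{t+1}$. Hölder conditions of order $\beta\le1$ are included by taking $d(x,x')=\|x-x'\|^\beta$. Hypothesis (A5) covers Huber's score.

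Hypothesis (A6) is an undersmoothing condition and involves the process only through $\mu$. On $\mathbb R^p$ with $d=\|x-x'\|^\beta$, every bounded set $A$ gives
$$\delta_j\le2\mu(A^c)+C_A\,\frac{k\,2^{jp/\beta}}{qm}.\tag{3}$$
Thus, for every $\mu$, (A6) holds with $q=1$ and $2^{-J}\asymp n^{-\beta/(2\beta+p)}$ whenever $k\to\infty$ and $k=o(n^{2\beta/(2\beta+p)})$.

In a general space, take $A=\{x:\phi(x,2^{-j-1})\ge u\}$. Disjointness of balls gives $N(A,2^{-i})\le1/u$ for $i\le j$, so
$$\delta_j\le2\,\mathrm P\{\phi(X_0,2^{-j-1})<u\}+\frac{2kj}{qmu}.\tag{4}$$
With $q=1$ and $h=2^{-J-1}$, (A6) therefore holds if $k\to\infty$, $kh^2\to0$ and $n\phi(X_0,h)/\{k\log(1/h)\}\to\infty$ in probability.

## 4. Main results

We begin with the simplest case, in which the queues belong to the cells of a fixed partition.

**Proposition 4.1** Assume (A1), and fix a countable measurable partition of $\mathcal F$. Let $t_1<\dots<t_k$ be the last $k$ times in $(-\infty,n]$ at which the covariate lay in the cell of $X_{n+1}$. Then $(W_{t_1},U_{t_1},\dots,U_{t_k},U_{n+1})$ has exactly the law $\nu\otimes\lambda^{k+1}$. For each cell $A$,
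$$\mathrm P(X_{n+1}\in A,\ t_1<1)\le k/(n+1).$$

A suitable partition of a function space depends on the unknown law $\mu$, and the required visits may precede the sample. The rule of Section 2 needs no knowledge of $\mu$ and always returns $k$ observations.

**Theorem 4.2** Assume only (A1), and put $Z=(W_{\tau_1},U_{\tau_1},\dots,U_{\tau_k},U_{n+1})$. The following hold for all $n$, $k$, $q$ and $J$.

(a) For every measurable set $D$ and every level $j$,
$$\mathrm P(Z\in D)\le(1+q)\,(\nu\otimes\lambda^{k+1})(D),\qquad \mathrm P(Z\in D,\ L=j)\le(\nu\otimes\lambda^{k+1})(D).$$

(b) For every $i\le k$, the law of $W_{\tau_i}$ is at most $(1+q)\nu$.

(c) For every integer $1\le j\le J$, we have $\mathrm P(L<j)\le\delta_j$. On $\{L\ge j\}$, the covariates $X_{\tau_1},\dots,X_{\tau_k},X_{n+1}$ are within $2^{1-j}$ of each other.

In particular, the total variation distance between the law of $Z$ and $\nu\otimes\lambda^{k+1}$ is at most $q$. If $J<\infty$, it is also at most $\delta_J$.

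Because (a) is multiplicative, every tail or moment bound for independent innovations survives with a factor of at most two. Part (b) is the analogue of the lemma of Stone (1977), with a constant free of the dimension. The earliest selected covariate $X_{\tau_1}$ stands in for $X_{n+1}$ in these statements. Some such replacement is needed, since $X_{n+1}$ may determine all past responses.

We now pass from innovations to observed responses. Let
$$\eta_j=\sup\{H(Q_x,Q_{x'}):d(x,x')\le2^{1-j}\}.$$

**Theorem 4.3** Assume (A1) and (A2). For every integer $1\le j\le J$, the total variation distance between the law of
$$(X_{\tau_1},Y_{\tau_1},\dots,Y_{\tau_k},Y_{n+1})$$
and $\mu(\mathrm dx)\,Q_x^{\otimes(k+1)}$ is at most $\delta_j+q+2\sqrt k\,\eta_j$. If $J<\infty$, it is also at most $\delta_J+\sqrt k\,\eta_J$.

Up to this error, the selected responses and the future response are independent replications of one experiment. Any estimator, test or resampling method for an i.i.d. sample can be applied to them.

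The next result shows that the number of replications cannot be improved. Say that $k_n$ replications are *attainable* over a class of processes if there are statistics $(X^*,Y_1^*,\dots,Y^*_{k_n})$, possibly randomized, such that, uniformly over the class,

- $\sqrt{k_n}\,d(X^*,X_{n+1})\to0$ in probability, and
- the total variation distance between their law and $\mu(\mathrm dx)Q_x^{\otimes k_n}$ tends to zero.

These statistics need not be selected from among the observations.

**Theorem 4.4** Let $(\mathcal F,d)$ be compact with at least two points, and let $k_n\to\infty$. Let $\mathcal P$ be the class of all processes satisfying (A1), (A2) and $H(Q_x,Q_{x'})\le d(x,x')$. The following are equivalent.

(i) $k_n$ replications are attainable over $\mathcal P$.

(ii) $k_n$ replications are attainable over the i.i.d. processes in $\mathcal P$.

(iii) $k_n\,N(\mathcal F,c/\sqrt{k_n})/n\to0$ for every $c>0$.

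On $[0,1]^p$ with $d=\|x-x'\|^\beta$, condition (iii) reads $k_n=o(n^{2\beta/(2\beta+p)})$.

A weaker form of replication needs no smoothness. Let $\rho$ denote the Lévy distance between distribution functions.

**Theorem 4.5** Assume (A1), $J=\infty$ and $k/(qn)\to0$. Assume also one of the following.

- The space $(\mathcal F,d)$ is Polish and (A2) holds.
- The series $(Y_t)$ is arbitrary and $X_t=(Y_{t-1},\dots,Y_{t-\ell_n},0,0,\dots)$, where $\ell_n\to\infty$ and $d(x,x')=\sum_i2^{-i}\min(1,|x_i-x_i'|)$.

Then we have the following.

(a) If $k\to\infty$, then $\rho(\widehat F,F_{n+1})\to0$ in probability.

(b) If $k$ is fixed and $q\to0$, then
$$(F_{n+1},Y_{\tau_1},\dots,Y_{\tau_k},Y_{n+1})\xrightarrow{\ \mathrm d\ }(F_0,Y_1^*,\dots,Y_{k+1}^*),$$
where, given $F_0$, the $Y_i^*$ are independent with distribution function $F_0$.

Consistency as in (a) is known for other forecasters; see Morvai et al. (1997) and, in a time-averaged form, Blanchard and Jaillet (2023). Part (b) adds a limiting sampling distribution, valid in particular for every stationary real series.

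Finally, we return to the robust forecast.

**Theorem 4.6** Under (A1)–(A6), $\widehat s/\sigma(X_{n+1})\to1$ in probability, and
$$\frac{\sqrt k}{\widehat v}\,\big\{\widehat\theta-\theta(X_{n+1})\big\}\xrightarrow{\ \mathrm d\ }\mathrm N(0,1).$$

## 5. Confidence and prediction regions

Under the hypotheses of Theorem 4.6, the interval $\widehat\theta\pm z_{1-\alpha/2}\,\widehat v/\sqrt k$ has asymptotic level $1-\alpha$ for $\theta(X_{n+1})$. Theorem 4.2 also gives regions that are valid for every $n$. All probabilities refer to the data, the forecast origin and the randomization together.

**Corollary 5.1** Under (A1), for every $z>0$,
$$\mathrm P\Big\{\|\widehat F-F_{n+1}\|_\infty>z+\max_{i\le k}\|F_{\tau_i}-F_{n+1}\|_\infty\Big\}\le2(1+q)e^{-2kz^2}.$$

Under (A2) and (A3), the maximum is at most $CR$, and $R$ is observed. Outside the exceptional event, the conditional probability that $Y_{n+1}$ falls in any interval, given the entire past, is then within $2(z+CR)$ of the mass that $\widehat F$ assigns to it.

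The next interval does not use (A2). The scale and shape of the errors may depend on the whole past, and no moments are needed. The parameter $\gamma$ allows a fraction of arbitrary outliers. Let $Y_{(1)}\le\dots\le Y_{(k)}$ be the ordered selected responses.

**Corollary 5.2** Assume (A1). Let $\theta$ be a measurable function with $|\theta(x)-\theta(x')|\le C\,d(x,x')$. Suppose that, for some $\gamma\in[0,1/2)$, almost surely
$$F_t(\theta(X_t))\ge\tfrac12-\gamma,\qquad F_t(\theta(X_t)-)\le\tfrac12+\gamma .$$
For $1\le r\le(k+1)/2$, put $\widehat I=[Y_{(r)}-CR,\ Y_{(k+1-r)}+CR]$. Then
$$\mathrm P\{\theta(X_{n+1})\notin\widehat I\}\le2(1+q)\,\mathrm P\{\mathrm{Bin}(k,\tfrac12-\gamma)<r\}.\tag{5}$$

Suppose in addition that $\gamma=0$, that $k\to\infty$, and that $|F_t^{-1}(u)-\theta(X_t)|\le C'|u-\frac12|$ for $u$ in a fixed neighbourhood of $\frac12$. Fix $\alpha\in(0,1)$, and take the largest admissible $r$ for which the bound (5) is at most $\alpha$. Then $\widehat I$ has length $O_{\mathrm P}(k^{-1/2}+R)$.

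To read off rates, take $q=1$ and $J=\infty$. On $\mathbb R^p$ with $d=\|x-x'\|^\beta$, choose $k\asymp n^{2\beta/(2\beta+p)}$. By (3) and Theorem 4.2(c), the length is $O_{\mathrm P}(n^{-\beta/(2\beta+p)})$ for every $\mu$. This is the optimal rate for independent data (Stone, 1982), with no logarithmic loss.

For curves with $-\log\phi(X_0,h)=O_{\mathrm P}(h^{-\kappa})$ as $h\to0$, choose $k=\lfloor\sqrt n\rfloor$ and use (4) with $u=n^{-1/4}$. The length is then $O_{\mathrm P}((\log n)^{-1/\kappa})$, the usual kernel rate for independent curves.

## 6. Comparison with the kernel estimator

The classical robust forecast is a solution $a$ of
$$\sum_{t=1}^nK\Big(\frac{d(X_t,X_{n+1})}{h_n}\Big)\,\psi\Big(\frac{Y_t-a}{s}\Big)=0,\tag{6}$$
where $K$ is nonnegative, positive on $[0,1)$ and zero beyond $1$, and $s>0$ is a known or estimated scale. The following example explains why we changed the choice of neighbours.

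**Proposition 6.1** There are a stationary ergodic process $(X_t,Y_t)$, with $X_t$ in a compact subset of $\ell^2$, and bandwidths $h_n\to0$, with the following properties.

(a) $Y_t$ is standard normal and independent of $W_t$, so that $\theta\equiv0$.

(b) Both $n\phi(X_{n+1},h_n)$ and $\#\{1\le t\le n:\|X_t-X_{n+1}\|<h_n\}$ tend to infinity in probability.

(c) Along a subsequence of $n$, with probability tending to one, every $1\le t\le n$ with $\|X_t-X_{n+1}\|\le h_n$ has $Y_t>1$.

If $\psi(u)>0$ for $u>0$, then along that subsequence every solution of (6) exceeds $1$ with probability tending to one. This includes the Nadaraya–Watson forecast. We do not claim that the example meets every technical hypothesis of Almanjahie et al. (2020). It shows that ergodicity, independent innovations, absence of smoothing bias and a growing number of neighbours do not make (6) consistent. For the same process, the responses selected in Section 2 are within total variation distance $q$ of an i.i.d. normal sample.

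## 7. Conclusion and future research

At the forecast origin, a suitable choice of neighbours removes the need for mixing and ergodicity. Under stationarity alone, the selected innovations behave like an i.i.d. sample up to an explicit factor. For Hellinger–Lipschitz conditional laws on a compact space, the worst-case threshold for the number of replications is the same as under independence.

The rule is randomized and can discard part of the sample, and we have not optimized constants or studied its numerical performance. Theorem 4.4 identifies when the approximation error can vanish, but not its best rate of decay. Our results also use no smoothness beyond Lipschitz continuity. Local polynomial weights depend on covariates observed after the errors that they multiply, so an extension to them needs a further idea.

## Appendix

Let $\mathcal G_t$ be generated by $W_t$, $(V_s)_{s<t}$ and all the $\xi_s$. These σ-fields increase with $t$. The variable $U_t$ is $\mathcal G_{t+1}$-measurable, uniform and independent of $\mathcal G_t$. We write $D_w$ for the section of a set $D$ at first coordinate $w$.

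Let $\widehat G$ be the empirical distribution function of $U_{\tau_1},\dots,U_{\tau_k}$, and let $\Delta=\sup_{0\le u\le1}|\widehat G(u)-u|$. For $k$ independent uniform variables, the corresponding statistic exceeds $z$ with probability at most $2e^{-2kz^2}$ (Massart, 1990).

**Proof of Proposition 4.1** By Poincaré's recurrence theorem, the times $t_i$ exist almost surely. Call the vector in the statement $Z'$. Arrange the times $1,\dots,T$ in lists according to the cell of their covariate. Lemma A.1 below and stationarity give
$$\sum_{t=1}^T\mathrm P(Z'\in D,\ t_1\ge n+2-t)\le T\,(\nu\otimes\lambda^{k+1})(D).$$
Divide by $T$ and let $T\to\infty$. This gives $\mathrm P(Z'\in D)\le(\nu\otimes\lambda^{k+1})(D)$. Applying the same bound to $D^c$ gives equality.

Let $E_t$ be the event that $X_t\in A$ and that $A$ was visited fewer than $k$ times during $1,\dots,t-1$. At most $k$ of these events occur. By stationarity, $\mathrm P(E_t)$ is nonincreasing in $t$. Hence $(n+1)\mathrm P(E_{n+1})\le k$. □

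**Proof of Theorem 4.2** The sequence $(W_t,U_t,\xi_t)$ is stationary. Given $S=s$, the run from $s$ to $n+1$ therefore has the law of a run from $1$ to $n+2-s$, shifted in time. As $s$ ranges over $1,\dots,m$, the end point ranges over $k+1,\dots,n+1$. Each probability in the theorem is thus equal to
$$\frac1m\,\mathrm E\,\#\{t\in\{k+1,\dots,n+1\}:\text{the corresponding event occurs at time }t\}\tag{7}$$
in a single run started at time $1$. We work with that run.

Let $I_{s,j}$ indicate that time $s$ enters a list of level $j$. A time enters at most one list of each level. It enters a second list only if $\xi_s\le q$. Therefore
$$I_{s,j}\le1,\qquad\sum_jI_{s,j}\le1+\mathbb 1\{\xi_s\le q\}.\tag{8}$$

(a) The lists of a given level $j$ satisfy the conditions of Lemma A.1 with $T=n+1$. If $L_t=j$, the times selected at $t$, followed by $t$ itself, are $k+1$ consecutive entries of one such list. Distinct values of $t$ give distinct strings of entries. By (7) and the lemma,
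$$\mathrm P(Z\in D,\ L=j)\le\frac1m\sum_{s=1}^m\mathrm E\big[I_{s,j}\,\lambda^{k+1}(D_{W_s})\big].$$
Both inequalities now follow from (8), because $W_s$ has law $\nu$ and is independent of $\xi_s$.

(b) The $i$th time selected at $t$ lies in $\{i,\dots,m+i-1\}$. Together with $L_t$, it determines $t$, which is the entry $k+1-i$ places later in the same list. Hence
$$\mathrm P(W_{\tau_i}\in D)\le\frac1m\sum_{s=i}^{m+i-1}\mathrm E\Big[\mathbb 1\{W_s\in D\}\sum_jI_{s,j}\Big]\le(1+q)\nu(D).$$

(c) The covariates of all entries of a list lie in the region of its node, which proves the distance bound. The bound on $\mathrm P(L<j)$ follows from (7) and Lemma A.2.

Finally, the first inequality in (a) gives $\mathrm P(Z\in D)-(\nu\otimes\lambda^{k+1})(D)\le q$. The second bounds the same difference by $\mathrm P(L<J)\le\delta_J$. It remains to prove the two lemmas. □

**Lemma A.1** Suppose that some of the times $1,\dots,T$ are arranged in disjoint increasing lists, and that the arrangement of $1,\dots,t$ is $\mathcal G_t$-measurable for every $t$. Let $I_s$ indicate that $s$ is listed. Call $(t_1,\dots,t_{k+1})$ a *string* if it consists of consecutive entries of one list. Then
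$$\mathrm E\,\#\{\text{strings}:(W_{t_1},U_{t_1},\dots,U_{t_{k+1}})\in D\}\le\sum_{s=1}^{T-k}\mathrm E\big[I_s\,\lambda^{k+1}(D_{W_s})\big].$$
If (A2) holds and $H(Q_{X_s},Q_{X_t})\le\eta\le\sqrt2$ whenever $s$ and $t$ share a list, then
$$\mathrm E\,\#\{\text{strings}:(X_{t_1},Y_{t_1},\dots,Y_{t_{k+1}})\in D\}\le\sum_{s=1}^{T-k}\mathrm E\Big[I_s\big\{Q_{X_s}^{\otimes(k+1)}(D_{X_s})+\sqrt k\,\eta\big\}\Big].$$

**Proof of Lemma A.1** Fix $s$. If $s$ is listed, let $s=\sigma_1<\sigma_2<\cdots$ be $s$ and the later entries of its list, continued by $T+1,T+2,\dots$. Otherwise put $\sigma_i=s+i-1$. The $\sigma_i$ are strictly increasing bounded stopping times for $(\mathcal G_t)$. For $E\in\mathcal G_{\sigma_i}$ and a Borel set $A\subset[0,1]$,
$$\mathrm P(E,\ U_{\sigma_i}\in A)=\sum_t\mathrm P(E,\ \sigma_i=t,\ U_t\in A)=\lambda(A)\,\mathrm P(E).$$
Also, $U_{\sigma_i}$ is $\mathcal G_{\sigma_{i+1}}$-measurable. Thus, given $\mathcal G_s$, the variables $U_{\sigma_1},\dots,U_{\sigma_{k+1}}$ are independent and uniform.

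A string that starts at $s$ must equal $(\sigma_1,\dots,\sigma_{k+1})$, and it requires $I_s=1$ and $s\le T-k$. Dropping the further requirement $\sigma_{k+1}\le T$ can only increase the count. This proves the first inequality.

For the second, work on $\{I_s=1\}$. Put $X_i'=X_{\sigma_i}$ if $\sigma_i\le T$, and $X_i'=X_s$ otherwise. Let $Y_i'=F^{-1}(U_{\sigma_i}|X_i')$. If a string starts at $s$, these are its responses.

Given $\mathcal G_{\sigma_i}$, the law of $Y_i'$ is $Q_{X_i'}$. Its Hellinger affinity with $Q_{X_s}$ is at least $1-\eta^2/2$, and equals one when $i=1$. Affinity is concave in each argument, so the same bound holds for the law of $Y_i'$ given only $\mathcal G_s$ and $Y_1',\dots,Y_{i-1}'$.

Integrating out the coordinates from last to first, the affinity between the law of $(Y_1',\dots,Y_{k+1}')$ given $\mathcal G_s$ and $Q_{X_s}^{\otimes(k+1)}$ is at least $(1-\eta^2/2)^k$. By Le Cam's inequality, their total variation distance is at most
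$$\{1-(1-\eta^2/2)^{2k}\}^{1/2}\le\sqrt k\,\eta .$$
Now count strings as before. □

**Lemma A.2** In the run started at time $1$, for every integer $1\le j\le J$,
$$\mathrm E\,\#\{k+1\le t\le n+1:L_t<j\}\le m\,\delta_j .$$

**Proof of Lemma A.2** Fix $1\le i\le j$. Among the times with $L_t=i-1$, let $a_i$ be the number that are not covered and $b_i$ the number that are covered. The status of time $t$ and the covariate $X_t$ are jointly independent of $\xi_t$. Hence the expected number of nodes of level $i$ is $(q/k)\mathrm Ea_i$. Likewise, the expected number of entries that these nodes receive in Step 2 is $q\,\mathrm Eb_i$.

By the maximality of $L_t$, Step 2 appends only to nodes that are not full. Each node therefore receives at most $k$ such entries, and so $\mathrm Eb_i\le\mathrm Ea_i$.

Centres of level $i$ are at mutual distances greater than $2^{-i}$, because only uncovered times open nodes. At most $N(A,2^{-i})$ of them lie in a given measurable set $A$. Counting these centres gives
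$$\frac qk\,\mathrm E\,\#\{t:L_t=i-1,\ t\text{ not covered},\ X_t\in A\}\le N(A,2^{-i}).$$
Consequently,
$$\mathrm E(a_i+b_i)\le2\,\mathrm E\,\#\{t:L_t=i-1,\ X_t\notin A\}+\frac{2k}qN(A,2^{-i}).$$
Sum over $i\le j$. The first terms add up to at most $2m\,\mu(A^c)$. Taking the infimum over $A$ proves the lemma. □

**Proof of Theorem 4.3** Let $Z''$ be the vector in the statement, and let $\Pi=\mu(\mathrm dx)Q_x^{\otimes(k+1)}$. For each level $l\ge j$, apply (7) and the second part of Lemma A.1 with $\eta=\eta_j$. By (8),
$$\mathrm P(Z''\in D,\ L\ge j)\le(1+q)\{\Pi(D)+\sqrt k\,\eta_j\}.$$
If $j=J$, only one level is involved and the factor $1+q$ can be omitted. Adding $\mathrm P(L<j)\le\delta_j$ gives both bounds. □

**Proof of Theorem 4.4** Write $k=k_n$. Clearly (i) implies (ii).

*(iii) implies (i).* Choose $c_n\to0$ so slowly that $kN_n/n\to0$, where $r_n=c_n/\sqrt k$ and $N_n=N(\mathcal F,r_n)$. In particular, $m/n\to1$. A maximal $r_n$-separated set gives a Borel partition into $N_n$ cells of diameter at most $2r_n$.

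Run the rule with $q=1$, $J=2$ and the semi-metric that equals $0$ within a cell and $1$ between cells. For this semi-metric, $\delta_2\le4kN_n/m\to0$ and $\sqrt k\,\eta_2\le2c_n\to0$. Put $X^*=X_{\tau_1}$ and $Y_i^*=Y_{\tau_i}$. Theorem 4.3 gives the convergence in total variation. With probability at least $1-\delta_2$, the points $X^*$ and $X_{n+1}$ share a cell, and then $\sqrt k\,d(X^*,X_{n+1})\le2c_n$. All these bounds are uniform over $\mathcal P$.

*(ii) implies (iii).* Fix $c>0$, and put $r=c/\sqrt k$ and $a=\min(1,c)$. Take points $x_0,\dots,x_M$ at mutual distances greater than $r$, where $M+1=N(\mathcal F,r)$. For large $n$ we have $M\ge1$. Let the covariates be i.i.d., with mass $\pi=\min\{1/M,\ k/(4n)\}$ at each of $x_1,\dots,x_M$ and the remaining mass at $x_0$.

For $e\in\{-1,1\}^M$, set $\theta_e(x_0)=0$ and $\theta_e(x_i)=e_ia/\sqrt k$. This function is $2$-Lipschitz, and we extend it to $\mathcal F$ with the same constant. Let $Q_x=\mathrm N(\theta_e(x),1)$. Since $H(\mathrm N(u,1),\mathrm N(u',1))\le|u-u'|/2$, the resulting i.i.d. process belongs to $\mathcal P$.

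Let $D_e$ be the set of $(x,y_1,\dots,y_k)$ such that, for some $i\ge1$, we have $x=x_i$ and $e_i\sum_ly_l>0$. Under $\mu(\mathrm dx)Q_x^{\otimes k}$, it has probability $M\pi\,\Phi(a)$, where $\Phi$ is the standard normal distribution function.

Suppose that the statistics fall in $D_e$ and that $d(X^*,X_{n+1})\le r$. Then $X^*=X_{n+1}=x_i$ for some $i\ge1$, and the sign of $\sum_lY_l^*$ is a correct guess of $e_i$.

Give $e$ the uniform prior. Conditionally on the covariates, the best guess of $e_i$ is correct with probability $\Phi(a\sqrt{n_i/k})$, where $n_i$ is the number of sample points at $x_i$. The variable $n_i$ is independent of $X_{n+1}$ and has mean at most $k/4$. Since $u\mapsto\Phi(a\sqrt u)$ is increasing and concave, the average probability of success is at most $\Phi(a/2)$.

It follows that, for some $e$, the total variation distance plus $\mathrm P\{d(X^*,X_{n+1})>r\}$ is at least
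$$\{\Phi(a)-\Phi(a/2)\}\min\{1,\ kM/(4n)\}.$$
By (ii), this tends to zero. Since $N(\mathcal F,r)\le2M$, we obtain (iii). □

**Proof of Theorem 4.5** In the first case let $\widetilde X_t=X_t$. In the second, let $\widetilde X_t=(Y_{t-1},Y_{t-2},\dots)$, so that $d(\widetilde X_t,X_t)\le2^{-\ell_n}$. In both cases $\widetilde X_t$ is a function of $W_t$ with a fixed law on a Polish space, and $F_t=f(\widetilde X_t)$ for a fixed Borel map $f$.

The laws of $X_0$ form a tight family as $n$ varies. Taking $A$ compact in (2) shows that $\delta_j\to0$ for each fixed $j$. By Theorem 4.2(c), $\max_id(\widetilde X_{\tau_i},\widetilde X_{n+1})\to0$ in probability.

Given $\varepsilon>0$, Lusin's theorem provides a compact set of probability at least $1-\varepsilon$ on which $f$ is uniformly continuous. By Theorem 4.2(b), the probability that $\widetilde X_{\tau_i}$ or $\widetilde X_{n+1}$ lies outside this set is at most $3\varepsilon$, for each $i$. Since $\rho\le1$, it follows that
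$$\max_{i\le k}\mathrm E\,\rho(F_{\tau_i},F_{n+1})\to0.\tag{9}$$

(a) If $\rho(F_{\tau_i},F_{n+1})<\varepsilon$, then (1) gives
$$\mathbb 1\{U_{\tau_i}\le F_{n+1}(y-\varepsilon)-\varepsilon\}\le\mathbb 1\{Y_{\tau_i}\le y\}\le\mathbb 1\{U_{\tau_i}\le F_{n+1}(y+\varepsilon)+\varepsilon\}.$$
Averaging over $i$,
$$\rho(\widehat F,F_{n+1})\le\varepsilon+\Delta+\frac1k\#\{i:\rho(F_{\tau_i},F_{n+1})\ge\varepsilon\}.$$
The last two terms tend to zero in probability, by Theorem 4.2(a) and (9).

(b) By Theorem 4.2(a), the vector $(F_{\tau_1},U_{\tau_1},\dots,U_{\tau_k},U_{n+1})$ converges in total variation to $F_0$ together with $k+1$ independent uniform variables. By (9), all the $F_{\tau_i}$ and $F_{n+1}$ converge jointly in law to that same $F_0$. The map $(G,u)\mapsto G^{-1}(u)$ is continuous at $(G,u)$ whenever $G^{-1}$ is continuous at $u$, which holds almost surely in the limit. The continuous mapping theorem completes the proof. □

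**Proof of Theorem 4.6** Define
$$\Gamma(x)=\int\psi'\Big(\frac{y-\theta(x)}{\sigma(x)}\Big)Q_x(\mathrm dy),\qquad g_x(y)=\frac{\sigma(x)}{\Gamma(x)}\,\psi\Big(\frac{y-\theta(x)}{\sigma(x)}\Big),\qquad v^2(x)=\int g_x^2\,\mathrm dQ_x .$$
By (A4) and (A5), $\sigma(x)$, $\Gamma(x)$ and $v(x)$ are positive, and $\int g_x\,\mathrm dQ_x=0$.

Put $X^*=X_{\tau_1}$, $F^*=F(\cdot|X^*)$ and $Y_i^*=(F^*)^{-1}(U_{\tau_i})$. The empirical distribution function of the $Y_i^*$ is $\widehat G\circ F^*$. By Theorem 4.2 and (A6), the law of $(X^*,U_{\tau_1},\dots,U_{\tau_k})$ is within $o(1)$ of $\mu\otimes\lambda^k$ in total variation. In particular, $X^*$ is tight.

Let $\eta=C2^{1-j_n}=o(k^{-1/2})$. With probability tending to one, all of $F_{\tau_1},\dots,F_{\tau_k},F_{n+1}$ are within $\eta$ of $F^*$ in supremum norm. On this event, (1) gives
$$\|\widehat F-\widehat G\circ F^*\|_\infty\le\sup_u\{\widehat G(u+\eta)-\widehat G(u)\}=o_{\mathrm P}(k^{-1/2}).$$
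The last step uses the asymptotic equicontinuity of the uniform empirical process. Also, $\|\widehat G\circ F^*-F^*\|_\infty\le\Delta=O_{\mathrm P}(k^{-1/2})$.

Apply Lemma A.3 below at $x=X^*$, first with $G=\widehat F$ and then with $G=F_{n+1}$. The total variation of the function $g_x$ is bounded for $x$ in a compact set. Integration by parts therefore yields
$$\widehat\theta-\theta(X^*)=\frac1k\sum_{i=1}^kg_{X^*}(Y_i^*)+o_{\mathrm P}(k^{-1/2}),\qquad\theta(X_{n+1})-\theta(X^*)=o_{\mathrm P}(k^{-1/2}).$$
The lemma also gives $\widehat v/v(X^*)\to1$ and $\widehat s/\sigma(X_{n+1})\to1$ in probability.

Under $\mu\otimes\lambda^k$, conditionally on $X^*=x$, the summands are i.i.d. with mean zero and variance $v^2(x)$. The central limit theorem for each $x$, dominated convergence and Slutsky's lemma finish the proof. □

**Lemma A.3** Assume (A3)–(A5). Let $s(G)$, $\vartheta(G)$ and $w(G)$ be the functionals whose values at $\widehat F$ are $\widehat s$, $\widehat\theta$ and $\widehat v$. At $G=F(\cdot|x)$, they equal $\sigma(x)$, $\theta(x)$ and $v(x)$. The functions $\theta,\sigma,\Gamma,v$ are continuous. Uniformly for $x$ in a compact set, as $\epsilon=\|G-F(\cdot|x)\|_\infty\to0$,
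$$s(G)-\sigma(x)\to0,\qquad w(G)-v(x)\to0,\qquad\vartheta(G)-\theta(x)=\int g_x\,\mathrm dG+o(\epsilon).$$

**Proof of Lemma A.3** Write $\psi_{a,s}(y)=\psi((y-a)/s)$. For each $s>0$, the map $a\mapsto\int\psi_{a,s}\,\mathrm dQ_x$ is strictly decreasing, because $Q_x$ has full support. By symmetry it vanishes at $\theta(x)$. This identifies the values of the functionals at $F(\cdot|x)$.

By compactness, it suffices to consider sequences $x_l\to x$ and $G_l$ with $\epsilon_l=\|G_l-F^l\|_\infty\to0$, where $F^l=F(\cdot|x_l)$. Both $G_l$ and $F^l$ converge uniformly to $F(\cdot|x)$. The median and the MAD are continuous at a continuous strictly increasing distribution function. Hence $\theta_l=\theta(x_l)\to\theta(x)$, and both $\sigma_l=\sigma(x_l)$ and $s_l=s(G_l)$ tend to $\sigma(x)$.

The monotone functions $a\mapsto\int\psi_{a,s_l}\,\mathrm dG_l$ converge pointwise to a strictly decreasing function that vanishes at $\theta(x)$. Thus $a_l=\vartheta(G_l)\to\theta(x)$. The functions $\psi^2$ and $\psi'$ are bounded and continuous outside a finite set, and $Q_x$ has no atoms. This gives $w(G_l)\to v(x)$ and the continuity of $\Gamma$ and $v$.

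Now decompose the estimating equation:
$$0=\int\psi_{a_l,s_l}\,\mathrm dF^l+\int\psi_{\theta_l,\sigma_l}\,\mathrm d(G_l-F^l)+\int(\psi_{a_l,s_l}-\psi_{\theta_l,\sigma_l})\,\mathrm d(G_l-F^l).$$
By symmetry, $\int\psi_{\theta_l,s_l}\,\mathrm dF^l=0$. The mean value theorem then shows that the first term is $-(a_l-\theta_l)\{\Gamma(x)/\sigma(x)+o(1)\}$. The second term equals $\int\psi_{\theta_l,\sigma_l}\,\mathrm dG_l$ and is $O(\epsilon_l)$.

After integration by parts, the third term is bounded in absolute value by
$$\epsilon_l\,\|\partial_y\psi_{a_l,s_l}-\partial_y\psi_{\theta_l,\sigma_l}\|_{L^1}.$$
This is $o(\epsilon_l)$, since $\psi'\in L^1$ and translations and dilations are continuous in $L^1$. Solving for $a_l-\theta_l$ gives the expansion. □

**Proof of Corollary 5.1** Let $\eta$ be the maximum in the statement. By (1),
$$\widehat G(F_{n+1}(y)-\eta)\le\widehat F(y)\le\widehat G(F_{n+1}(y)+\eta).$$
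Thus $\|\widehat F-F_{n+1}\|_\infty\le\Delta+\eta$. Theorem 4.2(a) and Massart's inequality give $\mathrm P(\Delta>z)\le2(1+q)e^{-2kz^2}$. □

**Proof of Corollary 5.2** By (1), $U_t\le\frac12-\gamma$ implies $Y_t\le\theta(X_t)$, and $U_t>\frac12+\gamma$ implies $Y_t\ge\theta(X_t)$. Also, $|\theta(X_{\tau_i})-\theta(X_{n+1})|\le CR$. The interval therefore covers $\theta(X_{n+1})$ whenever at least $r$ selected innovations are of each of these two types. Theorem 4.2(a) gives (5).

For the length, Hoeffding's inequality shows that the chosen $r$ is $k/2-O(\sqrt k)$. Given $\varepsilon>0$, Theorem 4.2(a) and Chebyshev's inequality provide a constant $b$ with the following property. For large $k$, with probability at least $1-\varepsilon$, at least $k+1-r$ selected innovations are at most $\frac12+b/\sqrt k$. By monotonicity of $F_t^{-1}$, on this event
$$Y_{(k+1-r)}\le\theta(X_{n+1})+CR+C'b/\sqrt k .$$
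The lower end point is treated in the same way. □

**Proof of Proposition 6.1** Let $(Y_t)$ be i.i.d. standard normal. We choose inductively integers $K_l\ge1$ and increasing primes $M_l>lK_l$. Set
$$r_1=1,\qquad a_l=\frac{r_l}{2\sqrt{K_l}},\qquad r_{l+1}=\frac{a_l}4 .$$
Let $\pi_l(t)\in\{1,\dots,M_l\}$ be a phase that advances by one modulo $M_l$ at each time. The initial phases are uniform, mutually independent and independent of $(Y_t)$. Let $(e_{l,i})$ be orthonormal vectors of $\ell^2$.

If $\pi_l(t)\le K_l$, put $X_t^l=a_le_{l,\pi_l(t)}$. Otherwise put
$$A_l(t)=\{1\le i\le K_l:Y_{t-\pi_l(t)+i}>1\},\qquad X_t^l=a_l\sum_{i\in A_l(t)}e_{l,i}+\big(r_l^2-a_l^2\,\#A_l(t)\big)^{1/2}e_{l,\pi_l(t)}.$$
Define $X_t=\sum_lX_t^l$. Each $X_t^l$ takes finitely many values and has norm at most $r_l$. Since $r_{l+1}\le r_l/8$, the covariates lie in a compact set, and for all $s$ and $t$,
$$\sum_{l'>l}\|X_s^{l'}-X_t^{l'}\|^2\le4\sum_{l'>l}r_{l'}^2<a_l^2/2 .\tag{10}$$

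The product of cyclic rotations with distinct prime periods is ergodic, and so is its product with a Bernoulli shift. Our process is a factor of that product, hence stationary and ergodic. The history $W_t$ is a function of the phases and of $(Y_s)_{s<t}$, which proves (a).

We now choose $K_l$. The process $\bar X_t=\sum_{l'<l}X_t^{l'}$ is already defined and takes finitely many values of positive probability. Let $u_l$ be the smallest of these probabilities. Each such value occurs together with $Y_t>1$ with positive probability. By the ergodic theorem, we can take $K_l$ so large that, with probability at least $1-1/l$, each value occurs together with $Y_t>1$ at least $l/u_l$ times in a given block of $K_l$ consecutive times.

Let $n=n_l=M_l-1$, so that the times $1,\dots,n+1$ have distinct phases $\pi_l$. This phase is independent of $(\bar X_t,Y_t)_t$. With probability at least $1-2/l$, therefore, $\pi_l(n+1)>K_l$ and the block of times in $\{1,\dots,n\}$ with phases $1,\dots,K_l$ has the property just described. On this event, for $1\le t\le n$, the quantity $\|X_t^l-X_{n+1}^l\|^2$ is

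- equal to $r_l^2-a_l^2$ if $\pi_l(t)\le K_l$ and $Y_t>1$;
- equal to $r_l^2+a_l^2$ if $\pi_l(t)\le K_l$ and $Y_t\le1$;
- at least $3r_l^2/2$ if $\pi_l(t)>K_l$.

Hence $\|X_t-X_{n+1}\|\le r_l$ forces $Y_t>1$. Setting $h_n=r_l$ for $n_l\le n<n_{l+1}$ proves (c).

On the same event, (10) shows that every time of the first kind with $\bar X_t=\bar X_{n+1}$ has $\|X_t-X_{n+1}\|<r_l$. There are at least $l$ such times.

Likewise, an independent copy of $X_0$ lies in $B(X_{n+1},r_l)$ if its phase $\pi_l$ belongs to $A_l(n+1)$ and its first $l-1$ components agree with those of $X_{n+1}$. Thus
$$\phi(X_{n+1},r_l)\ge u_l\,\#A_l(n+1)/M_l\ge l/M_l,$$
and $n_l\,\phi(X_{n+1},r_l)\ge l/2$. By stationarity, both quantities in (b) are stochastically nondecreasing in $n$ for $n_l\le n<n_{l+1}$. This proves (b). □
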